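\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\title{Fractional Loss of Kolmogorov Complexity under Surjective Cellular Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{prop}{Proposition}
\newtheorem{deff}{Definition}
\newtheorem{theor}{Theorem}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\begin{document}
\begin{abstract}
A surjective cellular automaton over $\Z^d$ preserves asymptotic Kolmogorov complexity, but it may still destroy information. We measure the loss by the complexity of a configuration on a cube of radius $n$, given its whole image. For every $d\geq 2$ we determine, up to a factor $n^{o(1)}$, all possible growth rates of the maximal loss. They are the nondecreasing upper semicomputable functions with $f(mn)=O(m^{d-1}f(n))$. In particular, the upper growth exponents are exactly the $\Pi_3$ numbers in $[0,d-1]$. We also give explicit surjective automata over $\Z^3$ under which almost every configuration, for the uniform measure, loses $\Theta(n^{\alpha})$ bits, with $\alpha=4/3,\,10/7,\,22/15,\ldots$
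\end{abstract}
\maketitle
keywords: Kolmogorov complexity, surjective cellular automata, tilings, coalescing random walks

\section{Introduction}

Let $A$ be a finite alphabet, let $\tau$ be a cellular automaton on $A^{\Z^d}$, and put $F_n=[-n,n]^d$. Alpeev \cite{A12} added a new condition to the Garden of Eden theorem: $\tau$ is surjective if and only if it preserves the asymptotic Kolmogorov complexity
\[
 hc(x)=\limsup_{n\to\infty}\frac{C(x\vert_{F_n})}{\lvert F_n\rvert}
\]
of every configuration. His theorem holds over every infinite computable amenable group, along modest F\o lner sequences. It says that a surjective automaton destroys no information per cell. We ask how far this can be sharpened over $\Z^d$.

The difference $C(x\vert_{F_n})-C(\tau(x)\vert_{F_n})$ also counts the information that is merely moved out of the cube, and it can have order $n^{d-1}$ even for a shift. To count only what is destroyed, we give the whole image as an oracle:
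\[
 \loss_\tau(x,n)=C\bigl(x\vert_{F_n}\,\big\vert\,\tau(x)\bigr),\qquad
 \loss_\tau(n)=\max_x\,\loss_\tau(x,n).
\]

If $\tau$ is not surjective, then packing the cube with mutually erasable patterns shows that $\loss_\tau(n)$ has order $n^d$. If $\tau$ is surjective, then $\loss_\tau(n)=O(n^{d-1})$ by a well-known boundary argument; for its entropy form see \cite[Lemma 4.2]{MST} and \cite[Lemma 5]{T21}. The binary rule $x(u)+x(u+e_1)$ attains this order. At the other extreme are the reversible automata, and the automata built from Kari's plane-filling paths \cite{K94}. Meyerovitch \cite{M08} used the latter to get finite positive entropy in every dimension; their configurations contain only boundedly many disjoint infinite paths. So there is a gap between $n^{d-1}$ and $n^d$, and one could hope to improve the theorem by finding further gaps below $n^{d-1}$.

We show that on the polynomial scale there are none. For $d\geq2$ the maximal loss of a surjective automaton is within $O(\log n)$ of a function $f$ that is nondecreasing, is upper semicomputable, and satisfies $f(mn)=O(m^{d-1}f(n))$. Our main result, theorem \ref{main}, is the converse: every positive integer-valued function with these three properties is the maximal loss of a surjective automaton, up to a factor $n^{o(1)}$. Thus $n^{\alpha+o(1)}$ occurs for every computable $\alpha\in[0,d-1]$, and the upper exponents are exactly the $\Pi_3$ numbers of this interval.

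The closest earlier result is Meyerovitch's theorem \cite{M11} that the upper entropy dimensions of $\Z^d$ subshifts of finite type, $d\geq 2$, are the $\Pi_3$ numbers of $[0,d]$. There only correct tilings are counted, whereas the loss has to be bounded over all configurations, including those full of tiling errors. We follow Kari in adding bits along paths drawn by tiles, and we obtain the tiles by the fixed-point method of Durand, Romashchenko and Shen \cite{DRS}. The new ingredient is a self-simulation whose macro-tiles are interlaced crosses. It forces each infinite path to be a fractal of at least a prescribed size, using only the tiles of that path, and it lets many such paths share the space.

Fractional rates also occur for typical configurations. In theorem \ref{typical} we give, for each $m\geq1$, an explicit surjective automaton over $\Z^3$ under which almost every configuration, for the uniform Bernoulli measure, loses $\Theta(n^{\alpha_m})$ bits, where
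\[
 \alpha_m=1+\frac{2^m-1}{2^{m+1}-1}.
\]
The first of them has $72$ states and exponent $4/3$. It is a composition of two automata that each lose only $\Theta(n)$ bits almost everywhere. We do not classify the typical rates.

Section \ref{preimages} relates the loss to the number of preimages and derives the three necessary conditions. Section \ref{walks} contains the examples with fractional typical loss, and the later sections do not depend on it. The crosses are described in section \ref{crosses} and the tiles in section \ref{tiles}. In section \ref{growth} we build the automaton and prove the main theorem.

\section{Kolmogorov complexity and preimages}\label{preimages}

We write $C(w\vert y)$ for the plain complexity of a finite pattern $w$ with oracle $y$, see \cite{LV08}. Logarithms are binary, and ``almost every'' refers to the uniform Bernoulli measure. Constants may depend on the automaton. An automaton is pre-injective if distinct configurations that agree outside a finite set have distinct images. By the Garden of Eden theorem \cite[Theorem 5.8.1]{CAG}, over $\Z^d$ this is equivalent to surjectivity. Put
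\[
 P_\tau(y,n)=\bigl\lvert\{x\vert_{F_n}:\tau(x)=y\}\bigr\rvert,\qquad P_\tau(n)=\max_y P_\tau(y,n).
\]
The next proof relativizes the argument for effectively closed sets in \cite{A12}.

\begin{prop}\label{counting}
Uniformly in $x$ we have $\loss_\tau(x,n)\leq\log P_\tau(\tau(x),n)+O(\log n)$. Moreover, $\loss_\tau(n)\geq\log P_\tau(n)-1$.
\end{prop}

\begin{proof}
Let $Y_R(y)$ be the set of restrictions to $F_n$ of the configurations whose image agrees with $y$ on $F_R$. It is computable from $n$, $R$ and $y\vert_{F_R}$. It decreases with $R$, and by compactness it eventually has $P_\tau(y,n)$ elements. Given $y=\tau(x)$, we describe $x\vert_{F_n}$ by $n$, by $j=\lceil\log P_\tau(y,n)\rceil$, and by its index in the first $Y_R(y)$ with at most $2^j$ elements. The second statement holds because there are fewer than $2^{l+1}$ programs of length at most $l$.
\end{proof}

\begin{deff}
A function $f$ from positive integers to positive integers is a $d$-profile if
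\begin{enumerate}
 \item it is nondecreasing;
 \item it is upper semicomputable, that is, $\{(n,j):f(n)<j\}$ is enumerable;
 \item for some constant $c$ we have $f(mn)\leq c\,m^{d-1}f(n)$ for all $m,n$.
\end{enumerate}
\end{deff}

\begin{prop}\label{necessity}
If $\tau$ is surjective, then $f=1+\lfloor\log P_\tau\rfloor$ is a $d$-profile.
\end{prop}

\begin{proof}
Monotonicity is clear. The sets $\{y:\lvert Y_R(y)\rvert\geq j\}$ are closed and decrease with $R$. By compactness $P_\tau(n)=\inf_R\max_y\lvert Y_R(y)\rvert$, which gives (2).

Let $F_r$ contain the memory set of $\tau$. Suppose $x$ and $x'$ have the same image and agree on the shell $F_{mn+2r}\setminus F_{mn}$. Replacing $x$ by $x'$ on $F_{mn}$ does not change the image, so $x$ and $x'$ agree on $F_{mn}$ by pre-injectivity. The shell is covered by at most $cm^{d-1}$ translates of $F_n$, where $c$ depends only on $r$ and $d$. Hence $P_\tau(mn)\leq P_\tau(n)^{cm^{d-1}}$, which gives (3).
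\end{proof}

All our examples have the following form.

\begin{deff}
An automaton over an alphabet $B\times\F_2^q$ is controlled linear if $\tau(\omega,b)=(\omega,\Phi_\omega b)$, where each map $\Phi_\omega$ is linear over $\F_2$. We denote the kernel of $\Phi_\omega$ by $K_\omega$, and the dimension of $K_\omega\vert_{F_n}$ by $\rho_\omega(n)$.
\end{deff}

\begin{prop}\label{linear}
Let $\tau$ be controlled linear.
\begin{enumerate}
 \item If no $K_\omega$ has a nonzero element of finite support, then $\tau$ is surjective.
 \item $\loss_\tau((\omega,b),n)\leq\rho_\omega(n)+O(\log n)$, uniformly in $\omega$ and $b$.
 \item For every $\omega$ and almost every $b$ we have $\loss_\tau((\omega,b),n)\geq\rho_\omega(n)-2\log n$ for all large $n$.
\end{enumerate}
\end{prop}

\begin{proof}
The nonempty fibers of $\tau$ are cosets of the groups $K_\omega$. So (1) is the Garden of Eden theorem and (2) is proposition \ref{counting}. For (3), add to $b$ an independent Haar-distributed element $v$ of $K_\omega$. This changes neither the distribution of $b$ nor the image. For fixed $b$ the pattern $(b+v)\vert_{F_n}$ is uniform on a set of size $2^{\rho_\omega(n)}$. Hence the inequality fails with probability at most $2n^{-2}$, and the Borel--Cantelli lemma applies.
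\end{proof}

\section{Coalescing walks and typical configurations}\label{walks}

In this section $d=3$, and $m\geq1$ is fixed. At a point $u=(u_1,u_2,u_3)$ the control $\omega$ consists of steps $\varepsilon_0(u),\ldots,\varepsilon_m(u)\in\{-1,0,1\}$ and bits $\gamma_1(u),\ldots,\gamma_m(u)$. The linear part consists of bits $b_0(u),\ldots,b_m(u)$. Put
\[
 \sigma_j(u)=\begin{cases}
 u+e_3+\varepsilon_0(u)e_2,& j=0,\\
 u+e_1+\varepsilon_j(u)e_2,& j\text{ odd},\\
 u+e_2+\varepsilon_j(u)e_1,& j\geq2\text{ even}.
 \end{cases}
\]

\begin{deff}
The automaton $\tau_m$ is the controlled linear automaton with
\[
 (\Phi_\omega b)_j(u)=b_j(u)+b_j(\sigma_j(u))+\gamma_j(u)b_{j-1}(u),
\]
where the last term is omitted for $j=0$.
\end{deff}

If $b\in K_\omega$ and $j$ is least with $b_j\neq0$, then $b_j$ is constant on the orbits of $\sigma_j$, which are infinite. So $\tau_m$ is surjective.

Now let $\omega$ be random. An orbit of $\sigma_j$ advances with unit speed along one axis and performs a random walk along another. Two orbits, compared at equal values of the advancing coordinate, are independent until they meet. These are the classical coalescing walks, see \cite{Ar}. We need three standard facts \cite{LL}.
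\begin{itemize}
 \item[(W1)] Two walks started at distance $1$ fail to meet within $t$ steps with probability $O(t^{-1/2})$.
 \item[(W2)] A walk deviates by $R$ or more during $t$ steps with probability at most $2e^{-R^2/2t}$.
 \item[(W3)] For large $t$, a walk deviates by less than $\sqrt t/4$ during $2t$ steps with probability at least $c_0>0$.
\end{itemize}

By (W1), almost surely the edges $\{u,\sigma_j(u)\}$ form a single tree in each plane $u_1=\mathrm{const}$ if $j=0$, and in each plane $u_3=\mathrm{const}$ if $j\geq1$. We call the latter planes horizontal. Thus for $b\in K_\omega$ we have $b_0(u)=\beta(u_1)$ for some $\beta:\Z\to\F_2$. Conversely, solving the equations along the trees, we extend every $\beta$ to a unique $b^\beta\in K_\omega$ with $b^\beta_j(0,0,u_3)=0$ for all $j\geq1$ and all $u_3$. The map $\beta\mapsto b^\beta$ is linear. For fixed $\beta$, the restriction of $b_j^\beta$ to a horizontal plane depends only on the values of $\varepsilon_i,\gamma_i$, $1\leq i\leq j$, in that plane.

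In a horizontal plane, let $(s,r)_j$ denote the point with $(u_1,u_2)=(s,r)$ if $j$ is odd, and with $(u_1,u_2)=(r,s)$ if $j$ is even. For $j\geq1$ the map $\sigma_j$ increases $s$ by one. Let $\kappa$ be a large power of $2$, and put
\[
 k=\kappa^{2^m-1},\qquad n=k^2\kappa,\qquad t_j=k^2\kappa^{2^{m+1-j}}\quad(1\leq j\leq m+1),\qquad t_{m+2}=n.
\]
These scales satisfy
\[
 t_{m+1}=n,\qquad t_1=kn=n^{\alpha_m},\qquad t_{j+1}=k\sqrt{t_j}\leq t_j/\kappa\quad(1\leq j\leq m).
\]

\begin{prop}\label{walks upper}
There is a constant $c$ such that $\rho_\omega(n)\leq ckn$ with probability $1-O(1/\kappa)$.
\end{prop}

\begin{proof}
For $1\leq j\leq m+1$ put $l_j=2^{m+1-j}$. In each of the $2n+1$ horizontal planes meeting $F_n$ consider the rectangles
\[
 Q_j=\{(s,r)_j:\lvert s\rvert\leq l_jt_j,\ \lvert r\rvert\leq l_jt_{j+1}\}.
\]
Then $Q_1\supset\dots\supset Q_{m+1}=[-n,n]^2$. For $j\leq m$ follow the $\sigma_j$-orbit of every point of $Q_{j+1}$ up to its first point outside $Q_j$. Let $E_j$ be the set of these exit points. If $b\in K_\omega$, then $b_j\vert_{Q_{j+1}}$ is determined by $b_j\vert_{E_j}$ and $b_{j-1}\vert_{Q_j}$. The restrictions $b_0\vert_{Q_1}$ in all the planes together are determined by $2l_1t_1+1$ values of $\beta$. Therefore
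\[
 \rho_\omega(n)\leq 2l_1kn+1+\sum_{\text{planes}}\ \sum_{j=1}^m\lvert E_j\rvert .
\]

To leave $Q_j$ with $\lvert r\rvert>l_jt_{j+1}$, an orbit must deviate by $t_{j+1}=k\sqrt{t_j}$ in $O(t_j)$ steps. The number of orbits is polynomial in $k$. So by (W2), with probability $1-O(1/\kappa)$ this happens in none of the planes. In that case each orbit passes through the segment $s=l_{j+1}t_j$, $\lvert r\rvert\leq l_jt_{j+1}$, and makes at least $t_j$ more steps before it exits. Hence $\lvert E_j\rvert\leq Z_j$, where $Z_j$ is the size of the image of this segment under $\sigma_j^{t_j}$.

The number $Z_j-1$ is at most the number of neighbouring pairs of the segment with different images. So (W1) gives $\mathbb{E}Z_j=O(t_{j+1}/\sqrt{t_j})=O(k)$. Also $Z_j=O(t_2)$ always. The planes are independent, so the sum of $Z_j$ over them has mean $O(kn)$ and variance $O(knt_2)$. By Chebyshev's inequality it exceeds its mean by $kn$ with probability $O(t_2/t_1)=O(1/\kappa)$.
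\end{proof}

\begin{deff}
For $0\leq j\leq m$, a $j$-barrier is a set of points $(s,r)_j$ of a horizontal plane with $0\leq s\leq 2t_{j+2}$, consisting of one point for each integer $r\in(t_{j+1},2t_{j+1}]$.
\end{deff}

\begin{prop}\label{barrier}
There is $c\in(0,1)$ with the following property for large $\kappa$. For every nonzero $\beta$ supported in $(t_1,2t_1]$ and every fixed $m$-barrier, $b_m^\beta$ vanishes on the barrier with probability at most $2^{-ck}$.
\end{prop}

\begin{proof}
Write $b=b^\beta$. Let $\eta_j$ be the supremum, over $j$-barriers, of the probability that $b_j$ vanishes on the barrier. Then $\eta_0=0$, since on a $0$-barrier $u_1$ takes every value in $(t_1,2t_1]$.

Fix a $j$-barrier with $j\geq1$. Cut $(t_{j+1},2t_{j+1}]$ into $k$ intervals of length $\sqrt{t_j}$. For each interval take the point of the barrier with $r$ in the middle of the interval, and follow its $\sigma_j$-orbit until $s=2t_j$. Call the orbit good if $r$ stays in the interval. These events depend on $\varepsilon_j$ in disjoint strips, so they are independent. By (W3) and Hoeffding's inequality, the number $g$ of good orbits is at least $c_0k/2$, except with probability at most $e^{-c_0^2k/2}$.

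The orbits start at $s\leq2t_{j+2}\leq t_j$, and $(s,r)_j=(r,s)_{j-1}$. So the part of a good orbit with $t_j<s\leq2t_j$ is a $(j-1)$-barrier. It depends only on $\varepsilon_j$, which is independent of $b_{j-1}$. Hence, except with probability at most $k\eta_{j-1}$, for every $i\leq g$ this part of the $i$-th good orbit contains a point $v_i$ with $b_{j-1}(v_i)=1$.

Condition on such $\varepsilon_j$ and $b_{j-1}$; the bits $\gamma_j$ are still independent and uniform. Let $p_i$ be the initial point of the $i$-th good orbit. For $i\geq2$, the bit $b_j(p_i)+b_j(p_1)$ is the sum of $\gamma_j(v)b_{j-1}(v)$ over the points $v$ of the two orbits that precede their meeting. The meeting has $s>2t_j$. So the sum contains $\gamma_j(v_i)$ and $\gamma_j(v_1)$, and no other $\gamma_j(v_{i'})$. These $g-1$ bits are therefore independent and uniform, and
\[
 \eta_j\leq e^{-c_0^2k/2}+k\eta_{j-1}+2^{1-c_0k/2}.
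\]
As $m$ is fixed, the proposition follows.
\end{proof}

\begin{theor}\label{typical}
For every $m\geq1$ the automaton $\tau_m$ over $\Z^3$ is surjective, and $\loss_{\tau_m}(x,n)=\Theta(n^{\alpha_m})$ for almost every $x$ with respect to the uniform Bernoulli measure.
\end{theor}

\begin{proof}
The functions $\beta$ supported in $(t_1,2t_1]$ form a space of dimension $kn$. Consider on it the linear map $\beta\mapsto b^\beta\vert_{F_{2n}}$. In each of the planes $u_3=1,\ldots,n$, the cube $F_{2n}$ contains the $m$-barrier $\{(0,r)_m:n<r\leq2n\}$. By proposition \ref{barrier} and the independence of the planes, a given nonzero $\beta$ is mapped to zero with probability at most $2^{-ckn}$. So the kernel of the map has expected size at most $2^{1+(1-c)kn}$. By Markov's inequality, $\rho_\omega(2n)\geq ckn/2$ except with probability at most $2^{1-ckn/2}$.

The exceptional probabilities here and in proposition \ref{walks upper} are summable over the powers $\kappa$ of $2$. The function $\rho_\omega$ is nondecreasing, and successive values of $n$ have a constant ratio. Hence almost surely $\rho_\omega(n)=\Theta(n^{\alpha_m})$ along all integers. It remains to apply proposition \ref{linear}.
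\end{proof}

The automaton $\tau_1$ can be performed by updating first only $b_1$ and then only $b_0$. For each of these two automata $\rho_\omega(n)=2n+1$ almost surely, while their composition loses $\Theta(n^{4/3})$ bits.

\section{Crosses}\label{crosses}

From now on $d\geq2$ is arbitrary. Put $q=9d^2$, and split the set of layers $\Lambda=\Z/q\Z$ into parts $\Lambda_1,\ldots,\Lambda_d$ of size $9d$. The elements of $G=\Z^d\times\Lambda$ are called cells. Two cells are adjacent if their difference lies in
\[
 S=\{(\pm e_i,0):1\leq i\leq d\}\cup\{(0,\lambda):\lambda\neq0\}.
\]
The coordinates $p_1,\ldots,p_d$ of a cell $p$ are those of its projection to $\Z^d$. Distances are measured between projections, in the maximum norm.

Let $h\geq2$, let $M$ be a multiple of $q$, and put $N=Mh$. The cubes $hg+[0,h)^d$, $g\in\Z^d$, are called blocks.

\begin{deff}
Let $v\in\Z^d$, and let $g\in\{0,\ldots,M-1\}^d$ satisfy $g_1+\dots+g_d\equiv0\pmod M$. The cross $X(v,g)$ is the union over $i=1,\ldots,d$ of the bars
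\[
 \{(Nv+u,\lambda): u\in[0,N)^d,\ \lambda\in\Lambda_i,\ \lfloor u_l/h\rfloor=g_l\text{ for all }l\neq i\}.
\]
Its address is $(v,g_1\bmod q)\in G$, and its family is $(\lfloor g_1/q\rfloor,g_3,\ldots,g_d)$.
\end{deff}

Any $d-1$ coordinates of $g$ determine the remaining one, so the crosses partition $G$. Each family has exactly one cross with each address. The number $m$ of families and the size $V$ of a cross are
\[
 m=M^{d-1}/q,\qquad V=qNh^{d-1}=N^d/m .
\]
The first statement below lets each family serve as a magnified copy of $G$.

\begin{prop}\label{geometry}
Crosses have the following properties.
\begin{enumerate}
 \item Let $X,X'$ be crosses of one family with adjacent addresses. Then for some $l$ there are adjacent cells $p\in X$, $p'\in X'$ with $p_l=p'_l$ in any prescribed residue class modulo $h$.
 \item Any two distinct cells of a cross are the ends of a Hamiltonian path of the cross.
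 \item Let each cell $p$ of a cross carry letters $\zeta_1,\ldots,\zeta_d$, with $\zeta_i=\zeta_j$ whenever $p_i\equiv p_j\pmod h$. Suppose adjacent cells of the cross with the same $l$-th coordinate have the same $\zeta_l$. Then there is a word $z$ of length $h$ such that $\zeta_l=z(p_l\bmod h)$ for all $p$ and $l$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) If the addresses differ by $(\pm e_i,0)$, the $i$-th bars meet end to end, and any $l\neq i$ will do. Otherwise the crosses are $X(v,g)$ and $X(v,g')$, where $g$ and $g'$ differ only in the first two coordinates. Then the first bar of $X$ and the second bar of $X'$ both lie over the block $Nv+h(g_1',g_2,\ldots,g_d)+[0,h)^d$.

(2) Project the cross to $\Z^d$, and take a spanning tree of the projection in which every edge lies under a bar. There is a walk in this tree between the projections of the two cells that visits all vertices and uses each edge at most twice. At most $4d$ of its steps are incident to any vertex. Assign layers to the steps one at a time, giving a step under the $i$-th bar a layer from $\Lambda_i$. Avoid the layers of the two given cells, and the layers of earlier steps that share a vertex with the current one. At most $8d$ layers are forbidden, so this is possible.

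The steps now lift to pairwise disjoint edges of the cross that avoid the given cells. The cells over one vertex are pairwise adjacent. So the given cells and these edges join up into a path, and the unused cells over each vertex can be inserted during one of the visits to that vertex.

(3) The letters do not depend on the layer. Over one block $\zeta_l$ depends only on $p_l$, so $\zeta_l=z_l(p_l\bmod h)$. The diagonal of the block shows that $z_1=\dots=z_d$. Consecutive blocks of the $i$-th bar have the same $z_l$ for $l\neq i$, and all bars lie over a common block.
\end{proof}

\section{Tiles and snakes}\label{tiles}

Fix a $d$-profile $f$. For $k\geq0$ put
\[
 n_k=2^{k(k+1)/2},\qquad w_k=2^{\lceil\sqrt k\rceil},\qquad N_k=q\,2^kw_k .
\]
A list is a sequence of integers $(a_1,\ldots,a_k)$ with $0\leq a_j\leq j$. It specifies the crosses of level $k$, namely those with $M=q2^{a_k}$ and $h=2^{k-a_k}w_k$. They have $N=N_k$, and their number of families and their size are
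\[
 m_k=q^{d-2}\,2^{(d-1)a_k},\qquad V_k=N_k^d/m_k .
\]
Call the list allowed if $2^{(d-1)(a_1+\dots+a_k)}\leq f(n_k)$. The lists that are not allowed form an enumerable set, and we fix a machine enumerating them. A list of length $k$ is unrefuted if none of its prefixes is printed during the first $k$ steps. So if all long prefixes of an infinite sequence are unrefuted, then all its prefixes are allowed.

Let $\Sigma=\{0,1,\square\}^{S\cup\{0\}}$. A word $z$ over $\Sigma$ has a track for each $s\in S\cup\{0\}$. We denote by $z^s$ the binary string on that track before the first $\square$. A cross will carry one such word. The string $z^0$ will be the tile that the cross represents, and the other strings will be the neighbours of that tile.

Let $\mathcal M$ be a Turing machine with one one-sided tape and input alphabet $\Sigma$, where $(\square,\ldots,\square)$ is the blank. We will choose it in a moment.

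\begin{deff}
A tile of level $k$ is a binary string that lists the following fields, in this order and in a self-delimiting code:
\begin{itemize}
 \item the number $k$, an arrow $e\in S$, and an unrefuted list $a_1,\ldots,a_k$;
 \item a position $p\in G/N_k\Z^d$, a counter $c\in\Z/V_k\Z$, and an outer arrow $o\in S$;
 \item letters $\zeta_1,\ldots,\zeta_d\in\Sigma$, and a symbol of the space-time diagrams of $\mathcal M$.
\end{itemize}
If $p$ and $p+s$ lie in level $k$ crosses of one family, let $\delta(p,s)$ be the address of the second cross minus the address of the first. Otherwise $\delta(p,s)$ is undefined. A tile must satisfy:
\begin{itemize}
 \item[(T1)] $\delta(p,e)=0$ if $c\neq-1$, and $\delta(p,e)=o$ if $c=-1$.
 \item[(T2)] $\zeta_i=\zeta_j$ whenever $p_i\equiv p_j\pmod h$.
 \item[(T3)] Let $H$ be the code of the fields $k+1,o,a_1,\ldots,a_k$. If $j=p_1\bmod h$ is less than the length of $H$, then track $0$ of $\zeta_1$ is $H(j)$.
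\end{itemize}
A tile $t'$, whose fields we mark by primes, fits a tile $t$ in direction $s\in S$ if:
\begin{itemize}
 \item[(R1)] The levels and the lists are equal, and $p'=p+s$.
 \item[(R2)] If $s=e$, then $c'=c+1$.
 \item[(R3)] If $\delta(p,s)=0$, then $o'=o$, and $\zeta'_l=\zeta_l$ whenever $p_l'=p_l$.
 \item[(R4)] If $\delta(p,s)\in S$, then track $0$ of $\zeta'_l$ equals track $\delta(p,s)$ of $\zeta_l$ whenever $p'_l=p_l$.
\end{itemize}
To these two groups of conditions we add the usual Wang tile rules for a computation. They say that on each $h\times h$ square of positions, obtained by fixing a block, a layer and $p_3,\ldots,p_d$, the diagram symbols show $\mathcal M$ accepting in fewer than $h$ steps. The input is the word formed by the letters $\zeta_1$ of the bottom row. These rules restrict a single tile only on the border of a square.
\end{deff}

Call a word $z$ correct if $z^0$ is a tile, and every nonempty $z^s$, $s\in S$, is a tile that fits $z^0$ in direction $s$. A tile of level $k$ has length at least $k$, and the numbers involved have $O(k)$ digits. So one algorithm decides correctness from $z$ and a description of $\mathcal M$, in time polynomial in the lengths of that description and of the strings $z^s$. By Kleene's recursion theorem we can take for $\mathcal M$ a machine that writes down its own description and then runs this algorithm. This is the fixed-point step of \cite{DRS}.

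Now $\mathcal M$ accepts exactly the correct words, in polynomial time. Tiles of level $k+1$ have length polynomial in $k$, while $w_k$ grows faster than any polynomial. So we can fix $k_0\geq2$ such that for $k\geq k_0$ the following are all less than $w_k$: the length of $H$, the lengths of the tiles of level $k+1$, and the running time of $\mathcal M$ on correct words made of such tiles. Put $L_k=N_{k_0}\cdots N_k$.

\begin{deff}
A tiling of level $k$ is a partial map $\xi$ from $G$ to the tiles of level $k$, such that $\xi(p+s)$ fits $\xi(p)$ in direction $s$ whenever $s\in S$ and both are defined. A path of $\xi$ is a sequence of cells of its domain in which the arrow of each cell leads to the next one. A snake is a one-sided infinite path.
\end{deff}

The domain of a tiling may consist of a single snake, so the next proof can use no other cells.

\begin{prop}\label{derived}
Let $k\geq k_0$, and consider a snake in a tiling of level $k$. All its tiles have the same list. After a translation of $G$, it consists of fewer than $V_k$ cells of one cross, followed by runs of $V_k$ cells, each of which fills a cross. All these crosses belong to one family, and consecutive ones have adjacent addresses. The addresses of the filled crosses form a snake in a tiling of level $k+1$, whose list extends the given one.
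\end{prop}

\begin{proof}
By (R1) the list is constant along the snake, and after a translation the position of each of its tiles is the residue of its cell. By (R2) the counter increases by one at each step. Cut the snake before each cell with counter $0$. By (T1) each piece stays in one cross, and the next piece lies in the cross of the same family whose address is larger by $o$. A full piece has $V_k$ different counters, hence $V_k$ different cells, so it fills its cross.

On a filled cross $o$ is constant by (R3). By (T2), (R3) and proposition \ref{geometry}(3), the cross carries a single word $z$. The cross contains a whole square, so $\mathcal M$ accepts $z$, and $z$ is correct. By (T3) the tile $z^0$ has level $k+1$ and arrow $o$, and its list extends the given one. Place this tile at the address of the cross.

Let two filled crosses, with words $z$ and $z'$, have addresses $p$ and $p+s$, where $s\in S$. By (R4) and proposition \ref{geometry}(1) we have $z^s=(z')^0$. Since $z$ is correct, $(z')^0$ fits $z^0$ in direction $s$. So we have obtained a tiling, and the successive addresses follow its arrows.
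\end{proof}

We call the snake of level $k+1$ the derived snake.

\begin{prop}\label{thick}
A snake in a tiling of level $k_0$ never repeats a cell. For each $k\geq k_0$, at least
\[
 \frac{L_k^d}{q^{(d-2)k}f(n_k)}
\]
of its cells lie within distance $4L_k$ of its initial cell.
\end{prop}

\begin{proof}
Iterating proposition \ref{derived}, we get snakes of all levels. A snake of level $j$ that repeats a cell is eventually periodic. By (R2) its period is a multiple of $V_j$, and the derived snake has a period $V_j$ times smaller. This cannot continue forever, which proves the first claim.

The lists of the successive snakes are unrefuted prefixes of one infinite sequence, so they are allowed. Hence $m_{k_0}\cdots m_k\leq q^{(d-2)k}f(n_k)$.

Suppose the snake of level $j+1$ has $W$ cells within distance $R$ of its initial cell. Their crosses give $V_jW$ cells of the snake of level $j$ within distance $N_j(R+2)$ of its initial cell. Start at level $k+1$ with $W=1$ and $R=0$. At level $k_0$ we obtain $V_{k_0}\cdots V_k=L_k^d/(m_{k_0}\cdots m_k)$ cells within distance $2(L_{k_0}+\dots+L_k)\leq4L_k$.
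\end{proof}

\begin{prop}\label{many}
There are $c>0$ and a tiling of level $k_0$ in which, for every $k\geq k_0$, at least $cf(n_k)$ pairwise disjoint snakes start within distance $L_k$ of the origin.
\end{prop}

\begin{proof}
We first choose the lists. Put $\varphi_k=\lfloor\log f(n_k)/(d-1)\rfloor$, $B_0=0$, $B_k=\min(B_{k-1}+k,\varphi_k)$ and $a_k=B_k-B_{k-1}$. Since $f$ is nondecreasing, $0\leq a_k\leq k$, and all the lists $(a_1,\ldots,a_k)$ are allowed. Given $k$, let $j\leq k$ be the last index with $B_j=\varphi_j$, or $j=0$ if there is none. By the third property of a profile,
\[
 2^{(d-1)B_k}=2^{(d-1)B_j}(n_k/n_j)^{d-1}\geq c'f(n_j)(n_k/n_j)^{d-1}\geq c''f(n_k)
\]
with positive constants $c',c''$. Hence $m_{k_0}\cdots m_k\geq cf(n_k)$ for some $c>0$.

Call a tiling of level $k$ simple if its tiles carry the list $(a_1,\ldots,a_k)$, and its domain is a finite disjoint union of finite paths whose last arrows point out of the domain. From a simple tiling $\xi'$ of level $k+1$ we build a simple tiling of level $k$. Its domain is the union of all crosses, of all $m_k$ families, whose addresses lie in the domain of $\xi'$. Each cell gets its own residue as its position. A cross with address $p$ gets the word $z$ with $z^s=\xi'(p+s)$ for $s\in S\cup\{0\}$, padded with $\square$; here $z^s$ is empty if $\xi'(p+s)$ is undefined. This word is correct, and we fill the squares with its accepting computation. The outer arrow $o$ is the arrow of $\xi'(p)$.

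For each family and each path of $\xi'$, we choose the arrows and counters cross by cross. The entry cell of the first cross is arbitrary. In a cross with address $p$, proposition \ref{geometry}(1) gives an exit cell, different from the entry cell, with a neighbour in the cross of the same family with address $p+o$. The arrow of the exit cell points to this neighbour, which is the next entry cell if the path continues. Join the entry cell to the exit cell by a Hamiltonian path, and number its cells $0,\ldots,V_k-1$.

All the conditions hold by construction; between cells of different families only (R1) applies. Each path of $\xi'$ has produced $m_k$ disjoint paths that are $V_k$ times longer.

For large $K$ there is a simple tiling of level $K$ with one cell. Indeed, take a position in the interior of a square, an arrow within that square, counter $0$, and equal letters satisfying (T3). Descend from this tiling to level $k_0$. All the resulting paths have length at least $2^{K-k_0}$. Translate the tiling so that one of them starts over the origin. For $k_0\leq k<K$, the ancestor of this path at level $k+1$ has $m_{k_0}\cdots m_k$ descendants at level $k_0$. They all start over one cube of side $L_k$, hence within distance $L_k$ of the origin. The tilings of level $k_0$ form a compact set, and any limit point as $K\to\infty$ has the required property.
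\end{proof}

\section{Growth of the loss}\label{growth}

Let $T$ be the finite set of tiles of level $k_0$. A configuration over the alphabet $(T\cup\{\varnothing\})^\Lambda\times\F_2^\Lambda$ is a pair $(\omega,b)$, where $\omega$ is an arbitrary partial map from $G$ to $T$, and $b:G\to\F_2$. Call a cell active if it has a tile, and the tiles of all adjacent cells, where present, fit it in the corresponding directions. The restriction of $\omega$ to the active cells is a tiling. By the snakes of $\omega$ we mean the snakes of this tiling.

\begin{deff}
The automaton $\tau_f$ is the controlled linear automaton with
\[
 (\Phi_\omega b)(p)=\begin{cases}
 b(p)+b(p+e),& p\text{ is active and has arrow }e,\\
 b(p),& p\text{ is not active}.
 \end{cases}
\]
\end{deff}

\begin{prop}\label{realization}
The automaton $\tau_f$ is surjective. Uniformly in $\omega$ we have $\rho_\omega(n)\leq f(n)n^{o(1)}$, and there is one $\omega$ with $\rho_\omega(n)\geq f(n)n^{-o(1)}$.
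\end{prop}

\begin{proof}
A function $b$ lies in $K_\omega$ exactly when it is constant on each snake and vanishes at each cell where no snake starts. By proposition \ref{thick} every snake has infinitely many cells. So $\tau_f$ is surjective by proposition \ref{linear}(1). Two snakes that meet coincide afterwards, so meeting is an equivalence relation. It follows that $\rho_\omega(n)$ is the largest number of pairwise disjoint snakes starting over $F_n$.

For large $k$ we have $n_k\leq L_k\leq n_k2^{O(k^{3/2})}$. Let $n$ be large, and let $k$ be least with $n\leq n_k$, so that $n_k\leq2^kn$. For a snake starting over $F_n$, the cells counted in proposition \ref{thick} lie over $F_{5L_k}$. There are at most $q(11L_k)^d$ cells over this cube. Therefore
\[
 \rho_\omega(n)\leq 11^dq^{1+(d-2)k}f(n_k)\leq2^{O(k)}f(n).
\]
Now let $\omega$ be the tiling of proposition \ref{many}, and let $k$ be greatest with $L_k\leq n$. Then $n<L_{k+1}\leq n_k2^{O(k^{3/2})}$, and so
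\[
 \rho_\omega(n)\geq cf(n_k)\geq2^{-O(k^{3/2})}f(n).
\]
In both cases $k=O(\sqrt{\log n})$, so the error factors are $2^{O((\log n)^{3/4})}=n^{o(1)}$.
\end{proof}

A real number belongs to the class $\Pi_3$ if it equals $\inf_i\sup_j\inf_l r(i,j,l)$ for some computable rational-valued function $r$. By \cite[Lemma 4.1]{M11}, a number in $[0,1]$ belongs to $\Pi_3$ if and only if it is the upper density of a set of positive integers with enumerable complement. We can now state the main result.

\begin{theor}\label{main}
Let $d\geq2$, and consider cellular automata over $\Z^d$ with arbitrary finite alphabets.
\begin{enumerate}
 \item For every surjective automaton $\tau$ there is a $d$-profile $f$ such that $\loss_\tau(n)=f(n)+O(\log n)$.
 \item For every $d$-profile $f$ there are a surjective automaton $\tau$ and a configuration $x$ such that both $\loss_\tau(n)$ and $\loss_\tau(x,n)$ are $f(n)\,n^{o(1)}$.
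 \item As $\tau$ ranges over the surjective automata, the exponent
 \[
  \limsup_{n\to\infty}\frac{\log\loss_\tau(n)}{\log n}
 \]
 takes exactly the values in $[0,d-1]\cap\Pi_3$.
\end{enumerate}
\end{theor}

\begin{proof}
For fixed $x$ the patterns $x\vert_{F_n}$ are distinct, so $\loss_\tau(x,n)\geq1$ for large $n$. An additive error $O(\log n)$ can therefore be absorbed in a factor $n^{o(1)}$. Now (1) follows from propositions \ref{counting} and \ref{necessity}, and (2) follows from propositions \ref{linear} and \ref{realization}.

By (1) and (2), the exponents in (3) are the numbers $\limsup\log f(n)/\log n$, where $f$ is a $d$-profile. Such a number lies in $[0,d-1]$, and it belongs to $\Pi_3$ because $f$ is upper semicomputable. Conversely, let $\alpha\in[0,d-1]\cap\Pi_3$. Take a set $E$ with enumerable complement and upper density $\alpha/(d-1)$. Then
\[
 f(n)=2^{(d-1)\lvert E\cap[1,\log n]\rvert}
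\]
is a $d$-profile with exponent $\alpha$.
\end{proof}

\end{document}
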